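# A Complete Characterization of Distributional Equivalence for Bow-free Acyclic Path Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two bow-free acyclic path diagrams (BAPs) define the same set of Gaussian distributions. This happens if and only if they are connected by *covered changes*, each of which exchanges a directed and a bidirected edge under a condition on parents and siblings. The result holds for all BAPs, including those that are not globally identifiable, and it compares the models exactly rather than up to closure. We also give a recursive graphical criterion that decides equivalence deterministically in time $O(d^2(d+m))$ for $d$ vertices and $m$ edges. This solves the problem left open by Nowzohour, Maathuis, Evans and Bühlmann (2017).

## 1 Introduction

A BAP describes linear structural equations in which two errors may be correlated provided neither variable is a parent of the other. Different BAPs can describe the same distributions, so structure learning can at best recover an equivalence class. Nowzohour et al. (2017) showed that equal skeletons and v-structures are necessary for equivalence, and that equal skeletons and collider triples are sufficient. They asked for a complete characterization and, lacking one, approximated the classes by comparing fitted likelihoods. We give such a characterization.

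### Example of two inequivalent BAPs

Let $G_1$ have the edges
$$1\to2\to3\to4,\qquad 1\leftrightarrow3,\qquad 1\leftrightarrow4,\qquad 2\leftrightarrow4,$$
and let $G_2$ have $2\to4$ in place of $2\leftrightarrow4$. Both graphs are complete and neither imposes a polynomial equation. The model of $G_2$ contains every covariance matrix (see Section 2.3.2).

In $G_1$, the error $\epsilon_3$ is determined by the covariance matrix of $X_1,X_2,X_3$, and
$$\operatorname{cov}(\epsilon_3,X_4)=B_{43}\operatorname{cov}(\epsilon_3,X_3)=B_{43}(\Omega_{33}+B_{32}B_{21}\Omega_{13}).$$
The bracket can vanish, and then $X_4$ is constrained. Hence the models differ.

### Challenges

As the example shows, inequivalence need not be visible in the equations of the models or at generic parameters. It may appear only where a parameter ceases to be identifiable. At such a point other parameters can be unidentified too. To exclude a covariance matrix from a model, one must then control a whole fiber of the parametrization.

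### Contributions

Theorem 2 gives a necessary and sufficient condition for distributional equivalence of arbitrary BAPs, in terms of single edge changes. Theorem 1 gives a second complete criterion, which uses only reachability and leads to a deterministic polynomial-time test. It also follows that equivalent BAPs have diffeomorphic parameter spaces, with corresponding parameters giving the same distribution.

### Related Work

For DAGs, equivalence was characterized by Verma and Pearl (1990), and through covered edge reversals by Chickering (1995). Gaussian models of maximal ancestral graphs are determined by conditional independence (Richardson and Spirtes, 2002). For these graphs, Ali et al. (2009) gave a polynomial-time criterion, and Zhang and Spirtes (2005) and Tian (2005) studied single edge changes. Our covered changes are modelled on theirs. Sufficient replacement rules for path diagrams go back to Stelzl (1986) and Lee and Hershberger (1990).

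Beyond ancestral graphs, most work concerns *algebraic* equivalence, that is, equality of Zariski closures (van Ommen and Mooij, 2017). The strongest earlier result for BAPs is the randomized polynomial-time test of van Ommen (2024). It decides algebraic equivalence and therefore does not separate $G_1$ from $G_2$. Améndola et al. (2020) extended the collider-triple condition to cyclic graphs, up to closure. Asiaee et al. (2026) showed that sparsest representations generically recover the algebraic class. Drton (2018) surveys the equivalence problem.

Our proofs use the recursive identification of BAPs (Brito and Pearl, 2002). The cycles in Definition 1 reflect the obstruction to global identifiability found by Drton et al. (2011); see also Shpitser et al. (2018). The Gram–Schmidt argument in Lemma 4 is a Gaussian form of the district factorization of Tian and Pearl (2002).

### Outline of this Paper

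Section 2 defines the model and states the theorems. Section 3 gives the algorithm. The proofs are in the Appendix.

## 2 Model and Equivalence

### 2.1 Graph Terminology

A BAP $G$ has directed and bidirected edges, no directed cycle, and at most one edge between any two vertices. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{sib}(v)$ for its siblings (bidirected neighbors), and $\mathrm{an}(v)$ for its ancestors, including $v$. For sets we take unions.

A *sink* has no children. A *district* is a connected component of the bidirected part. A *v-structure* is a path of two edges with both arrowheads at the middle vertex and nonadjacent endpoints. The subgraph induced by $Y$ is $G_Y$. The graph $G^v$ is obtained by replacing every edge $v\to c$ by $v\leftrightarrow c$.

### 2.2 The Model

Let $\mathbf X=B\mathbf X+\boldsymbol\epsilon$ with $\boldsymbol\epsilon\sim N(0,\Omega)$. Here $B_{vu}=0$ unless $u\to v$, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The covariance matrix of $\mathbf X$ is
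$$\Sigma=\phi(B,\Omega)=(I-B)^{-1}\Omega(I-B)^{-T}.$$
Let $\Theta_G$ be the set of parameters with $\Omega$ positive definite, and put $\mathcal M_G=\phi(\Theta_G)$. Let $\mathcal S_G$ be the image when $\Omega$ is only positive semidefinite.

Following Nowzohour et al. (2017), $G$ and $G'$ are *distributionally equivalent* if $\mathcal S_G$ and $\mathcal S_{G'}$ contain the same matrices with unit diagonal. By Theorem 2, this is the same as $\mathcal M_G=\mathcal M_{G'}$.

### 2.3 Equivalence Properties

#### 2.3.1 Necessary Conditions

Let $s$ be a sink. Partition the other vertices into its parents $P$, its siblings $S$ and its non-neighbors $R$. On these vertices define an auxiliary digraph:
$$z\Rightarrow w\quad\text{if}\quad (z\to w\text{ and }z\in S\cup R)\quad\text{or}\quad(z\leftrightarrow w\text{ and }z\in P\cup R).$$

**Definition 1.** A vertex is *active* for $s$ if a $\Rightarrow$-path, possibly of length zero, reaches it from $R$ or from a vertex of $S$ that lies on a $\Rightarrow$-cycle. To *prune* $s$ is to delete all its edges except those to active siblings.

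Active siblings are invariant under equivalence. Applied recursively, this necessary condition is also sufficient.

**Theorem 1.** *Distributionally equivalent BAPs have the same skeleton. Let $G,G'$ be BAPs with the same skeleton, and let $s$ be a sink of $G$. They are distributionally equivalent if and only if the following hold.*

1. *$G'$ and $G'^s$ are distributionally equivalent.*
2. *$s$ has the same active siblings in $G$ and $G'^s$.*
3. *Pruning $s$ in $G$ and $G'^s$ gives distributionally equivalent graphs.*

In $G_1$, the cycle $1\Rightarrow2\Rightarrow3\Rightarrow1$ makes both siblings of vertex $4$ active. In $G_2$, vertex $4$ has no active sibling.

#### 2.3.2 Sufficient Conditions

**Definition 2.** Suppose $u\to v$ or $u\leftrightarrow v$. Let $D$ be the district of $u$ in $G_{\mathrm{pa}(v)\cup\{u\}}$. The pair $(u,v)$ is *covered* if
$$\mathrm{pa}(D)\subseteq\mathrm{pa}(v)\setminus\{u\}\qquad\text{and}\qquad \mathrm{sib}(D)\subseteq D\cup\mathrm{sib}(v)\cup\{v\}.$$
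A *covered change* replaces $u\to v$ by $u\leftrightarrow v$, or conversely, at a covered pair. We write $G\approx G'$ if a sequence of covered changes leads from $G$ to $G'$.

The pair remains covered after the change, so $\approx$ is symmetric. In $G_2$, covered changes at $(1,4)$ and then $(1,3)$ give a complete DAG.

**Lemma 1.** *A covered change turns a BAP $G$ into a BAP $G'$ with the same v-structures and with $\mathcal S_G=\mathcal S_{G'}$. It induces a rational diffeomorphism $\psi:\Theta_G\to\Theta_{G'}$ with $\phi\circ\psi=\phi$.*

Our main result is that these changes generate every equivalence.

**Theorem 2.** *For BAPs $G,G'$ on the same vertices, the following are equivalent.*

- *(a) $G$ and $G'$ are distributionally equivalent.*
- *(b) $\mathcal M_G=\mathcal M_{G'}$.*
- *(c) $G\approx G'$.*
- *(d) There is a diffeomorphism $\psi:\Theta_G\to\Theta_{G'}$ with $\phi\circ\psi=\phi$.*

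Covered changes restrict to induced subgraphs. Hence Theorem 2 also yields the induced-subgraph theorem of Nowzohour et al. (2017, Theorem 1), which we do not use in the proof.

## 3 Deciding Equivalence

**Algorithm 1.** Reject if the skeletons differ. Otherwise fix a topological order of $G$, and for each vertex $s$, from last to first:

1. If $s$ has a child in $G'$, test $G'$ against $G'^s$, using a topological order of $G'$. Reject if this test rejects. Otherwise replace $G'$ by $G'^s$.
2. Reject if $s$ has different active siblings in the two graphs.
3. Prune $s$ in both graphs.

Accept if no rejection occurs.

**Corollary 1.** *Algorithm 1 decides distributional equivalence in time $O(d^2(d+m))$, where $d$ and $m$ count the vertices and edges.*

*Proof.* A processed vertex has no directed edges, so the next vertex is a sink of the current $G$. At the end both graphs are purely bidirected with the same skeleton, hence equal. Correctness now follows from Theorem 1.

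If the chosen order is topological for both graphs, step 1 is never invoked. This is the case in every call made by step 1. Active vertices are found in time $O(d+m)$ from strongly connected components. So each of the at most $d$ calls costs $O(d(d+m))$. ∎

By Theorem 2, a graph search over covered changes lists the exact equivalence class of a BAP in polynomial time per member.

## 4 Conclusions

Distributional equivalence of BAPs is generated by one kind of edge change and can be decided from the graphs in polynomial time. Exact classes can therefore replace likelihood-based approximations when causal effects are bounded over a class. We have not treated bows or directed cycles. We also give no graphical criterion for algebraic equivalence, whose classes can be strictly larger.

## A Appendix

Sections A.1–A.3 contain the tools. Sections A.4–A.6 form a single induction on the number of vertices.

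### A.1 Identification and Covered Changes

We identify $y\in\mathbb R^V$ with the random variable $y^T\mathbf X$. The symbols $\perp$ and $\|\cdot\|$ refer to $\langle y,z\rangle=y^T\Sigma z$, while $y\cdot z$ is the standard scalar product. The unit vectors are $e_v$, and $\mathbb R^Y$ denotes the vectors supported on $Y$. Put $A=I-B$. Its rows are the errors $\epsilon_v$, and the columns $\eta_v$ of $A^{-1}$ form the dual basis.

A parameter for $\Sigma$ is a choice of $\epsilon_v\in e_v+\mathbb R^{\mathrm{pa}(v)}$ such that distinct non-siblings have orthogonal errors. The conditions $\epsilon_v\perp\epsilon_p$, $p\in\mathrm{pa}(v)$, form a linear system for $\epsilon_v$ with determinant
$$\Delta_v=\det(\langle\epsilon_p,e_q\rangle)_{p,q\in\mathrm{pa}(v)}.$$
This polynomial involves only parameters among the proper ancestors of $v$, and equals $1$ at $(0,I)$. If $\Delta_w\ne0$ for all $w\in\mathrm{an}(v)$, then $\Sigma$ determines $\epsilon_v$, continuously.

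Thus, generically, $\epsilon_v$ is a rational function of the block of $\Sigma$ on $\mathrm{an}(v)$. It is affine in the covariances of $v$ and does not involve $\Sigma_{vv}$. Generic identities between continuous functions of the parameters extend to all parameters, and we use this without comment.

Near $I$, the set $\mathcal M_G$ is a manifold. Its tangent space at $I$ consists of the symmetric matrices supported on the diagonal and the skeleton. So equal models have equal skeletons.

**Proof of Lemma 1.** A directed path from $v$ to $u$ would end with an edge from $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$, which is impossible. So $G'$ is acyclic. Every parent or sibling of $u$ other than $v$ is adjacent to $v$, so the v-structures are unchanged.

Let $\zeta$ be a residual of $\epsilon_u$ after regression on the $\epsilon_w$, $w\in D\setminus\{u\}$. It lies in $e_u+\mathbb R^{\mathrm{pa}(v)\setminus\{u\}}$. It is orthogonal to $\epsilon_z$ whenever $z\notin\{u,v\}\cup\mathrm{sib}(v)$. The two directions of the change are realized by
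$$\epsilon_v\mapsto\epsilon_v+B_{vu}\zeta,\qquad\qquad \epsilon_v\mapsto\epsilon_v-\frac{\langle\epsilon_v,\zeta\rangle}{\|\zeta\|^2}\zeta,$$
where the fraction is $0$ if $\|\zeta\|=0$. The first map removes the coefficient of $e_u$. The second makes $\epsilon_v$ orthogonal to $\epsilon_u$. Both preserve the other required orthogonalities, and on positive definite parameters they are mutually inverse. ∎

For $G\approx G'$ we write $\psi$ for the composite map. By generic identifiability it does not depend on the sequence of changes. It commutes with rescaling the variables, and it has two further properties.

*Restriction.* On an induced subgraph, a covered change becomes a covered change with a district contained in $D$, or no change. Say that $\theta$ is *carried by* $Y$ if $B$ and $\Omega-I$ vanish outside $Y\times Y$. Such parameters are those of $G_Y$. On them, $\psi$ is the map belonging to $G_Y\approx G'_Y$.

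*Arcs.* An *arc* is a curve $(B(\lambda),\Omega(\lambda))$, analytic at $0$, with $\Omega(\lambda)\succeq c\lambda I$ for some $c>0$ and all small $\lambda>0$. The map $\psi$ sends arcs to arcs. Indeed, the formulas above involve only regression coefficients $\Omega_{FF}^{-1}\Omega_{Fv}$. Since $\Omega(0)\succeq0$, we have $\Omega_{Fv}(0)=\Omega_{FF}(0)\gamma$ for some $\gamma$. Hence these coefficients equal $\gamma+\Omega_{FF}^{-1}O(\lambda)$. They are bounded and meromorphic, so analytic at $0$.

### A.2 The Equations at a Sink

Through Section A.5, $G$ has vertices $V\cup\{s\}$, where $s$ is a sink, and $H=G_V$. The symbols $\theta$ and $\Sigma$ refer to $H$. We call $(P,S,R)$ the *frame* of $s$. It restricts to every $H_Y$.

If a $\Rightarrow$-path, possibly trivial, leads from $w$ to $z$, then $w$ is *upstream* of $z$ and $z$ is *downstream* of $w$. The set of such $w$ is $\mathrm{up}(z)$. A set is *closed* if it contains everything upstream of it.

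*Components* are the strongly connected components of $\Rightarrow$. Consider a component that is not downstream of $R$. It is a single vertex of $S$, or a subset of $P$, or it meets both $P$ and $S$. In the last case we call it *mixed*. The active vertices are those downstream of $R$ or of a mixed component.

Define
$$W(\theta)=\operatorname{span}\{\eta_b:b\in S\},\qquad U(\theta)=\Sigma\,\mathbb R^P+W(\theta),\qquad \mathcal U(\Sigma)=\bigcup_{\phi(\theta)=\Sigma}U(\theta).$$
The covariance vector of $X_s$ with the other variables is $\Sigma B_{s\cdot}^T+A^{-1}\Omega_{\cdot s}$. So a positive definite extension of $\Sigma$ lies in $\mathcal M_G$ exactly when this vector lies in $\mathcal U(\Sigma)$.

Let $G^-$ be $G$ without the edges from $P$ to $s$. Its model is described in the same way with $W$ in place of $U$. Moreover, $\mathcal M_G$ is obtained from $\mathcal M_{G^-}$ by the substitutions
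$$X_s\mapsto X_s+\sum_{p\in P}\beta_pX_p.\tag{1}$$

Write $W=\{w:w_z=\Gamma_zw_S\text{ for }z\notin S\}$. The rows $\Gamma_z$ satisfy
$$\Gamma_z=B_{zS}+\sum_{w\notin S}B_{zw}\Gamma_w.\tag{2}$$
Generically, $\Gamma_z$ is a function of the block of $\Sigma$ on $\mathrm{an}(z)$ and does not involve $\Sigma_{zz}$.

The annihilator of $W$ is
$$E=\operatorname{span}\{\epsilon_z:z\notin S\}=\operatorname{span}\{e_z-\Gamma_z^T:z\notin S\}.$$
The annihilator of $U$ is $\mathcal N=\{\nu\in E:\nu\perp\mathbb R^P\}$.

For a vector $\nu$, put $n=A^{-T}\nu$ and $m=\Sigma\nu$, so that $Am=\Omega n$. Then $\nu\in\mathcal N$ means $n_S=0$ and $m_P=0$. Let $J$ have columns $\Omega e_z$ for $z\in P$ and $Ae_z$ for $z\notin P$. The elements of $\mathcal N$ correspond to solutions of
$$Jy=-\Omega_{\cdot R}\,n_R,\qquad y_P=n_P,\quad y_{S\cup R}=-m_{S\cup R}.\tag{3}$$
An off-diagonal entry $J_{wz}$ can be nonzero only if $z\Rightarrow w$. So $J$ is block triangular along the components. The block of an inactive component is $1$ or a principal submatrix of $\Omega$. In particular, $y$ vanishes on inactive vertices.

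**Lemma 2.** *Let $Q$ be a closed set of inactive vertices. Covered changes at pairs $(u,s)$, with districts inside $Q$, can make all of $Q$ parents of $s$, or all of $Q$ siblings. The active vertices do not change.*

*Proof.* While $Q$ contains a sibling, choose one, $u$, with no other sibling upstream. Its district $D$ in $H_{P\cup\{u\}}$ is upstream of $u$. A parent of $D$ outside $P$, or a sibling of $D$ in $R$, would contradict the choice or the inactivity of $u$. So $(u,s)$ is covered. After the change, $\mathrm{up}(u)=D\subseteq P$.

Now suppose $Q\subseteq P$, and choose $u\in Q$ without a child in $Q$. Closedness shows that $(u,s)$ is covered. After the change, $Q\setminus\{u\}$ is closed, and we can repeat.

Each step alters only arrows out of an inactive vertex and creates no cycle through $S$. ∎

### A.3 Constraints That Hold on a Whole Fiber

Let $\theta$ be carried by $Y$, and let $\nu\in\mathcal N(\theta)\cap\mathbb R^Y$. The pair $(\theta,\nu)$ is *robust* if $\nu$ annihilates $\mathcal U(\phi(\theta))\cap\mathbb R^Y$. A limit of robust pairs in $\Theta_H\times\mathbb R^V$ is *visible*.

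**Lemma 3.** *For a mixed component $K$, the polynomial $\det J_{KK}$ is irreducible. For each vertex of $K$ it involves an edge parameter at that vertex.*

*Proof.* The monomial of any simple $\Rightarrow$-cycle occurs in the determinant. The only possible duplicate is the reversed cycle, which has the same sign. This proves the second claim.

Homogenize the columns indexed by $S$, replacing their diagonal entries by new variables. The determinant now has degree one in each diagonal variable. A factorization therefore partitions $K$ into $K_1,K_2$, according to which factor contains each diagonal variable. Taking the coefficient of the product of the diagonal variables of either part shows that the factors are, up to constants, the principal minors on $K_1$ and $K_2$. If both parts are nonempty, some simple cycle meets both. Its monomial is absent from the product of these minors, a contradiction. ∎

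**Lemma 4.** *Let $\theta$ be carried by $Y$ and $\nu\in\mathcal N(\theta)\cap\mathbb R^Y$. The pair is visible in each of the following cases.*

*(a) $J$ is invertible.*

*(b) $K$ is a mixed component of $H_Y$, the polynomial $\det J_{KK}$ vanishes at $\theta$ with nonzero gradient, the other diagonal blocks of $J_{YY}$ are invertible, and one of the following holds:*

- *(b1) $Y$ is the set of ancestors of $K$ in $H_Y$.*
- *(b2) $Y=L\cup P$, where $L\supseteq K$ is closed in $H$, is disjoint from $R$, and contains no other mixed component downstream of $K$.*

*Proof.* By (3), the relevant space of vectors $\nu$ has locally constant dimension, on $\Theta_H$ in (a) and on the hypersurface in (b). It therefore suffices to prove robustness at generic points of these sets. In (a) the generic fiber is a single point, and we are done.

In (b), let $w$ be an ancestor of $z\in K$ in the full graph $H$. Then $\Delta_w$ involves no parameter at $z$. By Lemma 3, its restriction to parameters carried by $Y$ is not divisible by $\det J_{KK}$. It therefore cannot vanish on an open piece of the smooth real zero set. So, at generic points of the hypersurface, every $\tilde\theta$ in the fiber satisfies
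$$\tilde\epsilon_w=\epsilon_w\quad\text{for all }w\in\mathrm{an}(K).\tag{4}$$
This proves (b1).

For (b2), let $\bar\epsilon_z$ be $\tilde\epsilon_z$ with its coordinates outside $Y$ set to zero. Closedness gives $\mathrm{pa}(L)\subseteq Y$, so $\bar\epsilon_z=\tilde\epsilon_z$ for $z\in L$. Since $\Sigma$ is block diagonal, $\bar\epsilon_z\perp\bar\epsilon_w$ whenever $z\in L$ and $w\in Y$ are distinct non-siblings.

Call $F\subseteq Y$ *determined* if $(\bar\epsilon_z)_{z\in F}$ and $(\epsilon_z)_{z\in F}$ have the same span. The set $Y$ is determined. For a determined set $F$ we use two observations.

- If $b\in F$ has no child in $F$, then $F\setminus\{b\}$ is determined. Its span consists of the vectors in the span of $F$ with zero $b$-coordinate.
- If $F$ splits into two parts that are mutually orthogonal in both families, then both parts are determined. Indeed, both families are unitriangular in a topological order. Gram–Schmidt in that order gives the same vectors for both, and does not mix the parts.

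First split off $P\setminus L$, which has no sibling in $L$. Then remove the components of $L$ strictly downstream of $K$, each time taking one with no arrow into the remaining set. Such a component is a vertex of $S$ without a remaining child, or a subset of $P$ without a remaining sibling. So all the removed subsets of $P$ are determined.

The vector $n$ is supported on these subsets and on $K\cap P$. With (4), this gives $\nu\in\operatorname{span}\{\bar\epsilon_z:z\in P\}$. Hence $\nu$ annihilates $W(\tilde\theta)\cap\mathbb R^Y$. It also annihilates $\Sigma\mathbb R^P\subseteq\mathbb R^Y$, and therefore $U(\tilde\theta)\cap\mathbb R^Y$. ∎

**Lemma 5.** *Let $z$ be active. There is a pair satisfying (a) or (b2) in which $\theta$ is carried by $\mathrm{up}(z)$ and $B_{\cdot P}=0$. It has $n_z\ne0$ if $z\notin S$, and $m_z\ne0$ if $z\in S$. If $z$ is downstream of $R$, then $\theta$ can be carried by any simple $\Rightarrow$-path to $z$ that meets $R$ exactly in its first vertex.*

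*Proof.* For such a path from $r\in R$, give its edges small nonzero weights and take $n_R=e_r$. If $z\ne r$, then $y_z$ is, to leading order, plus or minus the product of the weights.

Otherwise put $L=\mathrm{up}(z)$. Choose a mixed component $K\subseteq L$ with no other mixed component of $L$ downstream. Choose an edge $b\to c$ in $K$ with $b\in S$. Start with generic parameters near $(0,I)$, carried by $L$ and with $B_{\cdot P}=0$, and call their matrix $J_0$. For $w,w'\in L$, the entry $(J_0^{-1})_{w'w}$ is nonzero whenever $w'$ is downstream of $w$, as specialization to a path shows.

Increase $B_{cb}$ by $1/(J_0^{-1})_{bc}$. This gives a simple zero of $\det J_{KK}$ and leaves the other diagonal blocks invertible. The null vector $y=J_0^{-1}e_c$ has $y_z\ne0$. ∎

Call a sink $t\in P$ of $H_Y$ *anchored* if, within $H_Y$, it is downstream of $R$ or lies in a mixed component $K$ with $\mathrm{an}(K)=Y$. The condition $\mathrm{an}(K)=Y$ is automatic if $t$ is the only sink.

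**Lemma 6.** *Let $t$ be an anchored sink of $H_Y$. Prescribe generic values for $\nu_R$ and for all parameters of $H_Y$ except $\Omega_{tt}$. The conditions $\nu\in\mathcal N$ and $\nu_t=1$ then determine $\nu$ and $\Omega_{tt}$ rationally. For a nonempty open set of the prescribed values, the resulting pair is visible.*

*Proof.* The construction of Lemma 5, applied in $H_Y$, gives a pair satisfying (a) or (b1) with $\nu_t=n_t=1$. The $(t,t)$ cofactor of $J$ is nonzero there. In the first case this holds because $J$ is near $I$. In the second case the cofactor is a nonzero multiple of $(J_0^{-1})_{tc}(J_0^{-1})_{bt}$.

So the rows of (3) other than $t$ determine $\nu$ from $n_R$ and the other parameters, and row $t$ determines $\Omega_{tt}$. Nearby solutions again satisfy (a) or (b1), since in the second case $n_t\ne0$ forces $\det J_{KK}=0$.

Finally, the affine map $n_R\mapsto\nu_R$ is invertible at the identity parameter, hence generically. ∎

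The next lemma concentrates a visible constraint on two or three vertices.

**Lemma 7.** *Let $b\in S$ be active and $b\to c$ with $c\notin S$. Optionally, let $u\notin S$ be a parent or sibling of $c$. Put $\kappa=e_c-e_b$, or $\kappa=e_c-e_b-e_u$ if $u$ is present. Put $C=\{c,u\}$ if $u\leftrightarrow c$, and $C=\{c\}$ otherwise. Let $\Sigma^*$ be the covariance matrix for which $\|\kappa\|=0$ and the variables other than $X_c$ are independent with variance one.*

*There is an arc with $\|\kappa\|^2=\lambda$ and $\ker\Sigma(0)=\mathbb R\kappa$, and there are visible pairs $(\theta(\lambda),\nu(\lambda))$ with $\nu(\lambda)\to\kappa$, such that one of the following holds.*

- *(I) $\Sigma(0)$ lies in a prescribed neighborhood of $\Sigma^*$.*
- *(II) The only edges at $C$ with nonzero weight are $b\to c$ and the edge between $u$ and $c$.*

*Proof.* Set $B_{cb}=1$, and $B_{cu}=1$ if $u\to c$. According to whether $|C|$ is $1$ or $2$, set
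$$\Omega_{CC}=(\lambda),\ \ g=1,\qquad\text{or}\qquad\Omega_{CC}=\begin{pmatrix}1&1\\1&1+\lambda\end{pmatrix},\ \ g=\begin{pmatrix}1\\-1\end{pmatrix}.$$
Then $\kappa=\sum_{z\in C}g_z\epsilon_z$ and $\lambda\Omega_{CC}^{-1}\to gg^T$. Parameters not mentioned keep their identity values.

*Case 1: $c$ or $u$ lies in $R$.* Call that vertex $r$. The matrix $J$ is invertible, and $\lambda\Sigma^{-1}e_r\in\mathcal N$ tends to $\pm\kappa$. This gives (I). In the remaining cases $c,u\in P$.

*Case 2: a $\Rightarrow$-path avoiding $R$ leads from $C$ to $b$.* Take a shortest one. Its first edge is bidirected and starts at some $c'\in C$. Give that edge weight $\lambda\xi$, and give the others small nonzero weights. Let $Y$ consist of the path, $c$ and $u$. The component of $c$ in $H_Y$ is mixed, and all of $Y$ is ancestral to it.

Eliminating the path variables outside $C$ from $Jy=0$ leaves
$$\bigl(\Omega_{CC}+\lambda\xi a\,e_ce_{c'}^T+O(\lambda^2)\bigr)n_C=0,$$
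where $a\ne0$ is a constant. The determinant is $\lambda(1\pm\xi a+O(\lambda))$. The implicit function theorem gives an analytic $\xi(\lambda)$ at which it has a simple zero, so (b1) applies. We can normalize the solution so that $n_C\to g$, and the other coordinates of $n$ tend to zero. Taking the path weights small enough gives (I).

*Case 3: there is no such path.* Then the parameter given by Lemma 5 for $b$ is carried by a set disjoint from $C$. Insert the weights at $C$ specified above. Condition (a) or (b2) continues to hold. The old solution extends by $n_C=-m_b\Omega_{CC}^{-1}e_c$. Multiplying by $-\lambda/m_b$ gives $\nu(\lambda)\to\kappa$, and (II) holds. ∎

### A.4 Free Vertices

We now assume that all results of Sections A.4–A.6, including (b)⇒(c) of Theorem 2, hold for graphs with fewer vertices than $G$. The case of one vertex is trivial.

A vertex $v$ is *free* in $G$ if $\mathcal M_G$ is closed under changing the variance of $X_v$ alone, within the positive definite cone. Sinks are free.

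Suppose $v\in V$ is free in $H$, as it is whenever it is free in $G$. By Proposition 1 below and Theorem 2 for smaller graphs, $H\approx H^v$. In particular, $v$ is free in every $H_Y$ containing it. Increasing $\Omega_{vv}$ in $H^v$ gives parameters $\theta_\mu\in\Theta_H$, continuous in $\theta$, with
$$\phi(\theta_\mu)=\phi(\theta)+\mu e_ve_v^T.$$
After rescaling $X_v$ by $\mu^{-1/2}$, these converge as $\mu\to\infty$ to a parameter in which $v$ is isolated. Consequently, $\eta_v(\theta_\mu)\to e_v$. Also, for generic $\theta$ and $z\ne v$, the row $\Gamma_z(\theta_\mu)$ tends to the corresponding row for $H_{V\setminus\{v\}}$. Rows for subgraphs are always padded with zeros.

If $v$ is free in $G$, then also $\mathcal U(\phi(\theta_\mu))=\mathcal U(\phi(\theta))$.

**Lemma 8.** *Let $v\in P\cup S$ be free in $G$. Every visible pair has $\nu_v=0$. Moreover, $v$ is not an active parent of $s$, and if $v\in S$, it has no active child outside $S$.*

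*Proof.* Consider a robust pair carried by $Y\ni v$. The set $\mathcal U(\Sigma)\cap\mathbb R^Y$ contains $\Sigma e_v+\mu e_v$ if $v\in P$, and $\eta_v(\theta_\mu)$ if $v\in S$. Letting $\mu\to\infty$ gives $\nu_v=0$. The same then holds for visible pairs.

If $v\in P$ were active, Lemma 5 would give $\nu_v=n_v\ne0$. Suppose $v\in S$ has an active child $c\notin S$. If $v$ is active, Lemma 7 gives $\nu_v\to-1$. If $v$ is inactive, take the pair of Lemma 5 for $c$. Since $m_v=0$, changing $B_{cv}$ preserves $n$, $m$ and the hypotheses of Lemma 4. It changes $\nu_v$, because $n_c\ne0$. Each case is a contradiction. ∎

**Lemma 9.** *Let $v$ be free in $G$. Suppose $v\in R$, or $v\in S$ and all its children lie in $S$. Then $W(\theta_\mu)=W(\theta)$. Consequently, $\epsilon_s$ generically does not depend on $\Sigma_{vv}$.*

*Proof.* The last claim follows from the first because $v\notin P$. Suppose the first fails. Choose a minimal $Y$ such that, in $H_Y$, some row $\Gamma_t$ depends on $\Sigma_{vv}$. Then $Y=\mathrm{an}(t)$ and $t\ne v$, and no other row has this dependence.

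Robust pairs satisfy $\nu\in E(\theta_\mu)$, and so do visible pairs. Hence, on $Y$,
$$\nu_t\bigl(\Gamma_t(\theta_\mu)-\Gamma_t(\theta)\bigr)=0.$$
The bracket does not involve $\Omega_{tt}$. If $t\in R$ or $t$ is anchored, Lemma 4(a) or Lemma 6 makes it vanish identically, a contradiction.

So $t\in P$ is not anchored. If $v\in R$, then $v$ is not adjacent to $t$. If $v\in S$, then $v\not\to t$. Suppose $v\in S$ and $v\leftrightarrow t$, and let $c\in S$ be a child of $v$ in $Y$. It is not a parent of $t$, since $v\Rightarrow c\Rightarrow t\Rightarrow v$ would anchor $t$. It is adjacent to $t$, by Lemma 8 for the sink $t$. So it is a sibling of $t$.

In every case the present lemma applies to the smaller graph $H_Y$ with sink $t$. Thus $\epsilon_t$ does not depend on $\Sigma_{vv}$. By (2), neither does $\Gamma_t$, a contradiction. ∎

**Proposition 1.** *If $v$ is free in a BAP $G$, then $\mathcal M_G=\mathcal M_{G^v}$.*

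*Proof.* We use a further induction on the number of directed edges. We may assume $v$ has a child, and take $s$ to be a sink descended from $v$. Let $Q$ be the set of inactive vertices. By Lemma 2, making them all siblings gives $\tilde G\approx G$, in which all vertices outside $S$ are active.

By Lemma 8, $v$ satisfies the hypotheses of Lemma 9 in $\tilde G$. Hence $v$ is free in $\tilde G^-$, which has fewer directed edges than $G$. So $\tilde G^-$ and $(\tilde G^-)^v$ have the same model. By (1), so do $\tilde G$ and $\tilde G^v$.

Passing from $G$ to $G^v$ changes no arrow that avoids $v$ and creates no arrow out of $v$. Therefore $Q\setminus\{v\}$ is closed and inactive in $G^v$. Lemma 2 gives $G^v\approx\tilde G^v$. ∎

### A.5 A Common Sink

Suppose $\mathcal M_G=\mathcal M_{G'}$ and $s$ is a sink of both graphs. Then $\mathcal U=\mathcal U'$ and $\mathcal M_H=\mathcal M_{H'}$. By induction $H\approx H'$. Primed quantities are evaluated at $\psi(\theta)$.

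If $\theta$ is carried by $Y$, then $U'$ is spanned by vectors supported in $Y$ or in its complement. Robustness and continuity therefore give
$$(\theta,\nu)\text{ visible for }G\quad\Longrightarrow\quad\nu\in\mathcal N'.\tag{5}$$
The same holds with the graphs exchanged.

**Lemma 10.** *The sink $s$ has the same active siblings in $G$ and $G'$.*

*Proof.* By Lemma 2, we may make all inactive siblings in $G'$ parents. For an active sibling $b$ in $G$, Lemma 5 gives a visible pair with $m_b\ne0$. By (5), $b\notin P'$. The skeletons agree, so $b$ is an active sibling in $G'$. The converse is symmetric. ∎

For the rest of this section, assume that $s$ has the same frame in both graphs. Consider the following conditions on $b\in S$, for all $c,u\notin S$.

- **(C1)** If $b\to c$ in one of $H,H'$, then $b\to c$ in the other.
- **(C2)** If $b\to c\to u$ and $b\not\to u$ in one of $H,H'$, then $c\to u$ in the other.

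**Lemma 11.** *Every active $b\in S$ satisfies (C1) and (C2).*

*Proof.* If (C1) fails, let $b\to c$ in $H$ only, and put $k=c$. If (C1) holds and (C2) fails, let $b\to c\to u$ and $b\not\to u$ in $H'$, with $c\not\to u$ in $H$, and put $k=u$. In both cases $b\notin\mathrm{pa}'(k)$.

Apply Lemma 7 in $H$, with $u$ present in the second case. By (5), $\nu(\lambda)\cdot\eta'_b(\lambda)=0$. Since $\psi$ maps arcs to arcs,
$$\kappa\cdot\eta'_b(0)=0.\tag{6}$$
We show that this is false. If $b\notin\mathrm{an}'(k)$, we are in the first case and the left side is $-1$. So put $Y=\mathrm{an}'(k)$ and assume $b\in Y$.

*Alternative (I).* Solve the identification equations of $H'_Y$ at $\Sigma^*$. In the first case all coefficients vanish. In the second case the only nonzero coefficients are $B'_{cb}=B'_{uc}=1$. All the determinants $\Delta'_w$ equal $1$, and in both cases $\kappa\cdot\eta'_b=-1$. By continuity, (6) fails near $\Sigma^*$.

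*Alternative (II).* Since $k$ is a sink of $H'_Y$, induction gives $F:=(H_Y)^k\approx H'_Y$. Let $\tilde\epsilon_z$ be the errors of $F$ corresponding to the restriction of $\psi(\theta)$ to $Y$. For the sink $k$ of $F$, let $P_k$ be the parents and $Q$ the inactive vertices. Put $\hat P=P_k\cup Q$.

Make all inactive siblings of $k$ parents, in $F$ and in $H'_Y$. By Corollary 2 below for smaller graphs, both then have parent set $\hat P$ and the same error $\hat\epsilon_k$. This error is orthogonal to $\tilde\epsilon_z$ for $z\in\hat P$.

The support of $\kappa$ lies in $\hat P\cup\{k\}$. In the first case $b\in P_k$. In the second case $c\in\mathrm{pa}'(k)\subseteq\hat P$, while $c$ is a sibling of $k$ in $F$. So $c\in Q$, and its parent $b$ lies in $\hat P$.

We claim that along the arc
$$\|\hat\epsilon_k\|\le\|\kappa\|.\tag{7}$$
Consider all parameters with the zero pattern in (II). This family is an open subset of a linear space and contains $(0,I)$. On it, let $\bar\kappa$ be $\epsilon_c$ if $|C|=1$, and the residual of $\epsilon_u$ on $\epsilon_c$ if $|C|=2$. Along the arc, $\bar\kappa=\pm\kappa$.

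The vector $\Sigma\bar\kappa$ is a multiple of $e_c$ or $e_u$, respectively. For $z\in P_k$, the error $\tilde\epsilon_z$ does not involve $e_k$. If $k=u\to c$, it does not involve $e_c$ either, by acyclicity. Hence $\bar\kappa\perp\tilde\epsilon_z$ for all $z\in P_k$.

At generic members of the family, the space
$$\{y\in\mathbb R^{\hat P}:y\perp\tilde\epsilon_z\text{ for }z\in\hat P\setminus Q\}$$
has dimension $|Q|$, as it does at $(0,I)$. By closedness of $Q$, it contains the $\tilde\epsilon_q$, $q\in Q$, and so it is their span. It also contains $\bar\kappa/\bar\kappa_k-\hat\epsilon_k$. This difference is therefore orthogonal to $\hat\epsilon_k$, which gives $\|\hat\epsilon_k\|\le\|\bar\kappa/\bar\kappa_k\|$. Continuity proves (7).

The vector $\hat\epsilon_k$ is analytic along the arc. By (7), its limit lies in $\ker\Sigma(0)$, so $\hat\epsilon_k(0)=\pm\kappa$.

Let $Q'$ be the inactive set and $J'$ the matrix in (3) for the sink $k$ of $H'_Y$. Since $b\in\hat P\setminus\mathrm{pa}'(k)$, it is an inactive sibling. Lemma 2 gives
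$$y:=\epsilon'_k-\hat\epsilon_k=\sum_{q\in Q'}h_q\epsilon'_q.$$
This vector is orthogonal to $\epsilon'_p$ for $p\in\mathrm{pa}'(k)$. At $\lambda=0$ its coordinates at siblings of $k$ vanish, except that $y_b=\pm1$. These facts say that $(J'_{Q'Q'})^Th=\pm e_b$.

The diagonal blocks of $J'_{Q'Q'}$ are invertible at $\lambda=0$, because $\Sigma(0)$ is positive definite off $k$. The block of $b$ is the single entry $1$. Thus $h_b=\pm1$. But $h_b=y\cdot\eta'_b=\pm\kappa\cdot\eta'_b$, contradicting (6). ∎

We next study a smallest possible discrepancy between $W$ and $W'$. Suppose $Y\subseteq V$ is minimal such that $\Gamma\ne\Gamma'$ for $H_Y$ and $H'_Y$. Work on $Y$, and put $\delta_z=\Gamma_z-\Gamma'_z$. By (5), visible pairs carried by $Y$ satisfy
$$\sum_z\nu_z\delta_z=0.\tag{8}$$

**Lemma 12.** *For such a set $Y$:*

- *(i) If $\delta_z\ne0$, then $z$ is the only sink of $H_Y$ or of $H'_Y$.*
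- *(ii) If $t\notin S$ is a sink of either graph, then $\delta_t$ does not involve $\Sigma_{tt}$. For any sink $t$ of either graph and $z\neq t$, we have $\delta_z\to0$ as $\Sigma_{tt}\to\infty$.*
- *(iii) $\delta_z=0$ for $z\in R$.*
- *(iv) Neither graph has an anchored sink.*

*Proof.* (i) Suppose $w\ne z$ is a sink of $H_Y$ and $w'\ne z$ is a sink of $H'_Y$. We can compute $\Gamma_z$ on $Y\setminus\{w\}$. There it agrees with the row for $H'$, which can be computed on $Y\setminus\{w,w'\}$. The same holds for $\Gamma'_z$ with the roles exchanged. Minimality gives $\delta_z=0$.

(ii) The first claim was noted after (2). For the second, $t$ is free in both graphs. Both rows tend to their common value on $Y\setminus\{t\}$.

(iii) Let $t\in R$ be a sink of $H_Y$. For generic $\theta$, choose $\nu\in\mathcal N$ with $\nu_t=1$. It remains in $\mathcal N$ as $\Sigma_{tt}\to\infty$. By (8) and (ii), $\delta_t=0$. Symmetry and (i) finish the argument.

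(iv) Suppose $t$ is an anchored sink of $H_Y$. If $\delta_z=0$ for all $z\ne t$, then (8), (ii) and Lemma 6 give $\delta_t=0$ too, a contradiction. So $\delta_v\ne0$ for some $v\ne t$. By (i) and (iii), $v\in P$ is the only sink of $H'_Y$, and $\delta_z=0$ for $z\ne t,v$.

The vertices $t,v$ are adjacent. Otherwise Lemma 9, for the sink $v$ of $H'_Y$, and (2) would make $\delta_v$ independent of $\Sigma_{tt}$, hence zero by (ii).

Put $\lambda=\Sigma_{tt}$, $\mu=\Sigma_{vv}$ and $\tau=\Sigma_{tv}$. These entries can be varied independently in the model. Indeed, $t$ and $v$ are free. Lemma 8 for the sink $t$ also shows that $e_v$ generically belongs to its space $U$.

Fix generic values of all other entries and of $\nu_R$. The rows $\Gamma'_t$ and $\Gamma_z$, $z\ne t$, are then constant. The rows $\delta_t$ and $\delta_v$ are affine in $\tau$, and do not involve $\lambda$ and $\mu$, respectively. By (ii), they have expansions at infinity
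$$\delta_t=\sum_{j\ge1}(a_j+b_j\tau)\mu^{-j},\qquad\delta_v=\sum_{j\ge1}(a'_j+b'_j\tau)\lambda^{-j}.$$

Take $\nu$ as in Lemma 6. The conditions $\nu\perp e_p$ for $p\in P\setminus\{t,v\}$ express its remaining coordinates as affine functions of $\nu_v$ and $\delta_t$. The conditions $\nu\perp e_v$ and $\nu\perp e_t$ become
$$\tau+\nu_v(\mu+c_1)+\ell_1(\delta_t)=0,\qquad\lambda+\nu_v(\tau+c_2)+\ell_2(\delta_t)=0,$$
with constants $c_i$ and affine functions $\ell_i$. Solve these for $\nu_v$ and $\lambda$. By Lemma 6 and (8),
$$\delta_t+\nu_v\delta_v=0$$
then holds as an identity of rational functions of $\mu,\tau$.

Put $\mu=\rho\tau$, with $\rho$ generic, and let $\tau\to\infty$. Then $\delta_t$ is bounded, $\nu_v\to-1/\rho$, and $\lambda\sim\tau/\rho$. The leading coefficient of $\nu_v\delta_v$, as a series in $1/\tau$, is a nonzero polynomial in $\rho$. If $\delta_t\ne0$, its leading coefficient is a polynomial in $1/\rho$ without constant term. These cannot cancel, a contradiction. ∎

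**Proposition 2.** *If every $b\in S$ satisfies (C1) and (C2), then $W=W'$. Consequently, $\epsilon_s=\epsilon'_s$ and $\mathcal M_{G^-}=\mathcal M_{G'^-}$.*

*Proof.* The consequences follow from Section A.2 and generic identifiability. Suppose $W\ne W'$, and take a minimal $Y$ as above. By Lemma 12 and symmetry, $H_Y$ has a unique sink $t$, with $\delta_t\ne0$ and $t\in P$, and $t$ is not anchored.

Let $(P_t,S_t,R_t)$ be the frame of $t$ in $H_Y$, with arrows $\Rightarrow_t$. Let $Q$ be its inactive set. All vertices of $Q$ are neighbors of $t$, so $Q\cap R=\emptyset$. Let $Q^*$ consist of the vertices of $Q$ reachable from $S$ by a possibly trivial $\Rightarrow_t$-path, and put $Q^\circ=Q\setminus Q^*$.

*Step 1: normalizing the frame of $t$.* We first show
$$Q^*\setminus S\subseteq P_t.\tag{9}$$
Otherwise take a shortest $\Rightarrow_t$-path from some $b\in S$ to a sibling $u\in Q\setminus S$ of $t$. Its interior vertices lie in $P\cap P_t$. All its edges after the first are therefore bidirected. If $b\leftrightarrow t$, the first edge is directed out of $b$. If $b\to t$, the first edge is bidirected. In either case the path and $t$ form a $\Rightarrow$-cycle through $b$. This anchors $t$, a contradiction.

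The set $Q^\circ$ is closed for $\Rightarrow_t$ and disjoint from $S$. By Lemma 2, we may make it all parents or all siblings of $t$. These changes alter $\epsilon_t$ only by elements of $E$. So they preserve $W$ on $Y$ and on all its subsets.

They also preserve (C1) and (C2). No edge at $S$ changes, and a covered pair $(q,t)$ has $\mathrm{pa}(q)\subseteq\mathrm{pa}(t)$. We call the graph *normalized* when $Q^\circ\subseteq P_t$. By (9), all inactive siblings of $t$ then lie in $S$.

*Step 2: $t$ is also the only sink of $H'_Y$.* It is not anchored there either, so we can normalize both graphs. The active siblings of $t$ agree by Lemma 10, and its siblings in $S$ agree by (C1). Thus $t$ has the same frame in both graphs.

We check (C1) and (C2) for this frame. Lemma 11 handles its active siblings. Let $b\in S$ be an inactive sibling, and suppose $b\to c$ in one graph, with $c\notin S_t$.

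If $c\in R_t$, equality of v-structures gives $b\to c$ in the other graph. If $c\in P_t$, then $c\notin S$, since otherwise $b\Rightarrow c\Rightarrow t\Rightarrow b$ would anchor $t$. So (C1) for $s$ applies. This proves (C1) for $t$.

Suppose in addition that $c\to u$ and $b\not\to u$ in the first graph, with $u\notin S_t$. If $b,u$ are nonadjacent, equality of v-structures gives $c\to u$ in the second graph. Otherwise $u\leftrightarrow b$, and inactivity of $b$ gives $c,u\in P_t$. Hence $c\notin S$. If $u\notin S$, condition (C2) for $s$ applies.

Let $u\in S$, and suppose $c\not\to u$ in the second graph. By (C1) for $s$, that graph has $u\leftrightarrow c$. By (C1) for $t$, it does not have $b\to u$. Nor can it have $u\leftrightarrow b$, since the cycle $b\Rightarrow_tc\Rightarrow_tu\Rightarrow_tb$ would activate $b$. So it has $u\to b$.

On $\{b,c,u\}$, the coefficient $B_{cb}$ is now the simple regression coefficient in the first graph. In the second it is the regression coefficient adjusted for $X_u$. Thus $\Gamma_c$ differs on a proper subset of $Y$, a contradiction. This proves (C2) for $t$.

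The present proposition for the smaller graphs $H_Y,H'_Y$ now gives $\epsilon_t=\epsilon'_t$. By (2) and Lemma 12(i), $\delta_t=0$, a contradiction.

*Step 3: $H'_Y$ has a sink $v\ne t$.* By Lemma 12(i), the rows $\Gamma_z$, $z\ne t$, do not involve $\Sigma_{vv}$. Neither does $\Gamma'_t$. By Lemma 12(ii) and (2), $\epsilon_t$ must therefore depend on $\Sigma_{vv}$. This remains true after making $Q^\circ$ siblings of $t$.

Apply Lemma 9 to that frame. Either $v$ is a parent of $t$, or $v$ is a sibling with a child $z$ that is not a sibling. Put $z=v$ in the first case. By Lemma 8, $z$ is inactive for $t$. Hence $z\in Q^*\cap P_t$ and $v\in Q$.

If $v\in S$, then (C1) puts all its children in $S$. We would be in the second case, and $v\Rightarrow z\Rightarrow t\Rightarrow v$ would anchor $t$. So $v\in P$. Now normalize $H_Y$, which makes $v$ a parent of $t$.

Take a $\Rightarrow_t$-path from some $b\in S$ to $z$ with no other vertex in $S$. Let $Y_0$ consist of this path, $v$ and $t$. By (9), $Y_0\setminus\{b\}\subseteq P$, and every vertex of $Y_0\setminus\{b,t\}$ is a parent of $t$.

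On subsets of $Y_0$ containing $b$, consider two properties of a vertex $w\ne b$.

- $(\alpha_w)$ The vertex $w$, or a child of $w$, lies in the district of $b$.
- $(\beta_w)$ The vertex $w$, or a child of $w$, is joined to a child of $b$ by a bidirected path that avoids $b$ and may have length zero.

Both are determined by $W$ as a function of $\Sigma$. Property $(\alpha_w)$ says that $\eta_b^T\Sigma^{-1}e_w=(\Omega^{-1}A)_{bw}$ is not identically zero. For $(\beta_w)$, the vectors $\nu\in E$ with $\Sigma\nu\in W+\mathbb Re_b$ are the multiples of $A^Tn$, where $n_b=0$ and $n_P=\Omega_{PP}^{-1}B_{Pb}$. The property says that their $w$-coordinate is not identically zero. So on proper subsets of $Y$, each property holds in $H$ if and only if it holds in $H'$.

Note that in $H'$ we have $t\to v$ or $t\leftrightarrow v$.

*Suppose $b\to t$ in $H$.* Then $(\alpha_v)$ holds on $Y_0\setminus\{t\}$. As $v$ is a sink of $H'_Y$, that graph has a bidirected path from $v$ to $b$ in this set. On the path together with $t$, property $(\alpha_t)$ holds in $H'$ and fails in $H$. So these vertices exhaust $Y$.

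By (C1), $b\to t$ in $H'$. If $t\leftrightarrow v$ there, we have a $\Rightarrow$-cycle through all of $Y$. If $t\to v$, then (C2) forces $b\to v$, and we have a $\Rightarrow$-cycle through $Y\setminus\{t\}$.

*Suppose $b\leftrightarrow t$ in $H$.* Then $(\beta_v)$ holds on $Y_0\setminus\{t\}$. So $H'$ has a path $b\to w_1\leftrightarrow\cdots\leftrightarrow w_l=v$ in this set. On the path together with $t$, property $(\beta_t)$ holds in $H'$ and fails in $H$. Again these vertices exhaust $Y$.

In $H$ we have $b\to w_1\to t$ by (C1). By (C2), this path is also directed in $H'$. Acyclicity and (C1) then give $t\leftrightarrow b$ in $H'$. If $t\leftrightarrow v$ there, we have a $\Rightarrow$-cycle through all of $Y$.

If $t\to v$, then $v$ and $b$ are adjacent, because $v\to t\leftrightarrow b$ would otherwise be a v-structure of $H$ only. The edge $b\to v$ would give $b\to v\to t$ in $H$, and (C2) would force $v\to t$ in $H'$. So $v\leftrightarrow b$ in $H'$, and we have a $\Rightarrow$-cycle through $Y\setminus\{t\}$.

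In every case, $v$ lies in a mixed component of $H'_Y$ whose ancestors are all of $Y$. Thus $v$ is an anchored sink, contradicting Lemma 12(iv). ∎

**Corollary 2.** *Let $\mathcal M_G=\mathcal M_{G'}$, with common sink $s$. After all inactive siblings of $s$ are made parents, the frames of $s$ agree and so do the errors $\epsilon_s$. Pruning $s$ gives graphs with equal models.*

*Proof.* Combine Lemmas 2, 10 and 11 with Proposition 2. ∎

### A.6 Proofs of the Theorems

**Proof of Theorem 2.** Lemma 1 gives (c)⇒(a) and (c)⇒(d), and (d)⇒(b) is immediate. The models are invariant under rescaling, and $\Sigma$ is positive definite exactly when $\Omega$ is. Hence (a)⇒(b).

For (b)⇒(c), we prove a stronger statement. Let $Z$ be a set of vertices that meet no directed edge in either graph. Then $G$ and $G'$ are connected by covered changes that alter no edge at $Z$.

We use induction on the number of vertices outside $Z$. If there are none, the graphs are bidirected with the same skeleton, so they are equal.

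First suppose the graphs have a common topological order. Let $s$ be its last vertex outside $Z$. This is a common sink. A sibling of $s$ in $Z$ has no outgoing $\Rightarrow$-arrow, so the inactive vertices outside $Z$ form a closed set. Make them parents of $s$ in each graph, by Lemma 2.

The remaining siblings are the active ones and the neighbors in $Z$. By Lemma 10, the frames now agree. Conditions (C1) and (C2) hold for active siblings by Lemma 11, and are vacuous for vertices in $Z$. Proposition 2 gives $\mathcal M_{G^-}=\mathcal M_{G'^-}$.

These two graphs retain the common order. By induction they are connected by covered changes that alter no edge at $Z\cup\{s\}$. Restore the edges from $P$ into $s$ throughout this sequence. The vertex $s$ remains a sink and belongs to none of the districts in Definition 2. So every change remains covered. This proves the statement for graphs with a common order.

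In general, let $s$ be the last vertex outside $Z$ in a topological order of $G$. It is free in $G'$, so Proposition 1 gives $\mathcal M_{G'}=\mathcal M_{G'^s}$. These two graphs have a common order. They are therefore connected by covered changes that alter no edge at $Z$.

Replace $G'$ by $G'^s$. Now $s$ is a common sink, and the same reduction and induction apply. Taking $Z=\emptyset$ proves (c). ∎

**Proof of Theorem 1.** By Theorem 2 we may work with the sets $\mathcal M_G$. Equality of skeletons was shown in Section A.1. Conditions 1–3 are necessary by Proposition 1, Lemma 10 and Corollary 2.

Conversely, by Lemma 2 the model of a graph with sink $s$ is obtained from its pruned model by the substitutions (1). Here $p$ ranges over the neighbors of $s$ that are not active siblings. By condition 2, this set is the same for $G$ and $G'^s$. Condition 3 therefore gives $\mathcal M_G=\mathcal M_{G'^s}$, and condition 1 completes the proof. ∎
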